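# High-Accuracy Kernel Training for Positive Unlabeled Learning in Õ(n²/t) Bits and Õ(t²) Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex positive unlabeled (PU) learning with $n$ unlabeled samples is a quadratic program over an $n\times n$ Gram matrix. A solver that does not store this matrix has to recompute it, and known bounds on the number of recomputations grow polynomially with $n$ or with the conditioning. We show that this growth can be avoided. Assume that the kernel values, the hyperparameters and the tolerance $\tau$ are $w$-bit numbers, where $w$ is at least logarithmic in the sample size. For every $t\le n$, a randomized polynomial-time algorithm finds a $\tau$-optimal solution using $\tilde O(n^2/t)$ bits and $\tilde O(t^2)$ sweeps over the Gram matrix, where $\tilde O$ hides a polynomial in $w$. Nothing is assumed about the rank, the spectrum or the number of support vectors. The same bounds hold for all box-constrained convex quadratic programs with $w$-bit data and accuracy $2^{-w}$. The main ingredient is a deterministic solver for dense positive definite systems of condition number $2^{O(w)}$, which needs $O(n^2w/t)$ bits and $O(t^2)$ sweeps.

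## 1 Introduction

In PU learning, a binary classifier is trained from examples of one class and a pool of examples whose classes are unknown. The pool is often very large, for instance in:

- retrieval, where it is the collection being searched;
- outlier detection, where it is the data being screened;
- open set recognition, where it stands in for classes that nobody has labeled.

The convex formulation of du Plessis, Niu and Sugiyama [1] turns this task into a quadratic program (QP). Two kinds of solver are available. Interior point methods are insensitive to conditioning, but store the Gram matrix. Decomposition methods, such as the USMO algorithm of Sansone, De Natale and Zhou [2], use linear memory, but may evaluate the same kernel entry many times.

The work in [2] asks whether the optimum can be found efficiently without keeping the whole matrix. It proves that USMO stops at a $\tau$-optimal point, and supports a quadratic cost by experiments only.

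Here we prove that **subquadratic memory and a nearly quadratic number of kernel evaluations can be achieved together**. For inputs and tolerances of $n^{o(1)}$ bits and any $\epsilon\in(0,1)$, our algorithm uses $n^{2-\epsilon+o(1)}$ bits and $n^{2+2\epsilon+o(1)}$ evaluations of the Gram matrix. To our knowledge, this was not known even for a single linear system. The bounds concern memory and kernel evaluations. The total running time is a polynomial of much higher degree.

Section 2 reviews earlier work. Section 3 states the problem and the cost model. Section 4 describes the algorithm, called RCIP (Residue Cache Interior Point), and Section 5 proves its guarantees.

## 2 Literature Review

### 2.1 Comparison with decomposition methods

The convergence result in [2], like that of Keerthi and Gilbert [3], gives finite termination without a rate. Rates are known for suitable working set rules [4] and for accelerated coordinate methods [5]. They are **polynomial in the inverse of the regularization or of the accuracy**. Our bounds are polylogarithmic in both.

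### 2.2 Comparison with space-efficient solvers

Streaming interior point methods solve linear programs in $d$ variables with $\tilde O(\sqrt d)$ passes and $\tilde O(d^2)$ space [6]. For a full-rank kernel, this space is the size of the Gram matrix. Subquadratic space is known for network flows, with a number of passes of order the square root of the number of vertices [7]. With a single pass, regression requires quadratic memory [8].

For ill-conditioned linear systems, [9] uses nearly linear space and $\tilde O(d^2)$ matrix-vector products, while the block method of [10] uses $\tilde O(d^{1.5})$ products. Kelner [11] obtains a bit cost comparable to $\tilde O(d)$ products, with a quadratic storage bound.

In exact arithmetic, a block Krylov method with $d/t$ vectors finishes in about $t$ steps. However, its finite-precision analysis [12] needs words that are $t$ times longer, which cancels the saving. We know of **no earlier solver that uses $d^{2-\epsilon}$ bits, depends logarithmically on the conditioning, and makes substantially fewer than $d$ sweeps**.

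### 2.3 Origin of the techniques

Our solver builds on Dixon's lifting [13]. We shift the matrix so that it is congruent to the identity. This step was prompted by the running time stated in [11], and we claim no novelty for it.

The vectors that we cache are high-order residues in the sense of Storjohann [14]. We use them much as gadget vectors are used in lattice cryptography [15]. Enforcing coprimality by small shifts also appears in [16]. The new point is that $d/t$ such residues let a long lifting be replaced by $O(t)$ steps, and that they can be rebuilt at the same cost after a low-rank change.

The outer loop combines a standard proximity measure [17], Karmarkar's partial updating [18], Nemirovski's prox-method [19] and a chaining argument. Sketches were used inside interior point methods in [20].

## 3 PU Learning Formulation

Consider $p$ positive and $n$ unlabeled samples, a class prior $\pi\in(0,1)$ and a regularization parameter $\lambda>0$. Let $K\succeq0$ be the Gram matrix of the unlabeled samples. Let $k_P\in\mathbb R^n$ contain, for each of them, the sum of its kernel values with the positives. With $c_1=\pi/(2\lambda p)$ and $c_2=1/(2\lambda n)$, the dual problem of [1], [2] is

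$$
\begin{aligned}
\min_{\sigma,\delta}\ &\tfrac12\sigma^TK\sigma-c_1k_P^T\sigma-\tfrac12\mathbf 1^T\delta\\
\text{s.t. }&\mathbf 1^T\sigma=c_1p,\quad \tfrac\delta2\le\sigma\le c_2\mathbf 1-\tfrac\delta2,\quad 0\le\delta\le c_2\mathbf 1 .
\end{aligned}\tag{1}
$$

The classifier takes the values $f=c_1k_P-K\sigma+\beta\mathbf 1$ on the unlabeled samples. A feasible point with $\delta_u=2\min\{\sigma_u,c_2-\sigma_u\}$ is **$\tau$-optimal** if, for some $\beta$ and every $u$,

$$
\begin{aligned}
\sigma_u<c_2/2&\ \Rightarrow\ f_u\le-1+\tau/2,\\
\sigma_u>c_2/2&\ \Rightarrow\ f_u\ge1-\tau/2,\\
0<\sigma_u<c_2&\ \Rightarrow\ |f_u|\le1+\tau/2 .
\end{aligned}\tag{2}
$$

Such a point passes the stopping test of [2].

We will reduce (1) to the more general problem

$$
\min_{y\in[0,1]^d}\ \varphi(y)=\tfrac12y^THy+c^Ty. \tag{3}
$$

Here $H\succeq0$ and $c$ have integer entries of magnitude at most $2^w$, and $w\ge\log_2(2d)$.

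Fix an integer $t\in[1,d]$ and put $q=\lceil d/t\rceil$, so that $d\le qt\le2d$. A **sweep** multiplies $H$ by $O(q)$ stored vectors with $O(w)$-bit entries. It reads each entry of $H$ once, in any order, and it is our only access to $H$. Memory is counted in bits, so the matrix cannot be hidden in long numbers.

The question is then: **can the number of sweeps be bounded by a polynomial in $t$ and $w$ alone?**

## 4 RCIP Algorithm

Products, quotients and square roots of vectors are taken entrywise. Put $N=2d$ and $E=[I;-I]$. An iterate consists of $\mu>0$ and positive vectors $x=(y,\mathbf 1-y)$ and $s=(s',s'')$ with $s'-s''=Hy+c$. By weak duality, $\varphi(y)-\min\varphi\le x^Ts$.

Let $r=xs/\mu$ and $v=\sqrt r$. The iterate is **centered** if

$$
r\ge\tfrac12\mathbf 1\quad\text{and}\quad\Psi(r):=\sum_i\frac{(r_i-1)^2}{r_i}\le q. \tag{4}
$$

Since $r_i\le2+(r_i-1)^2/r_i$, a centered iterate has $x^Ts\le3N\mu$.

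**Algorithm 1 (RCIP).** Set $\alpha=1/300$ and $\chi=\frac{\alpha}{10}\sqrt{q/N}$.

1. Initialize the iterate and the residue cache.
2. While $3N\mu>2^{-w}$:
   - (a) Refresh the cached diagonal entries that are out of date.
   - (b) Draw new sketches and compute the correction $z=(a,b)$.
   - (c) Compute the direction $(\Delta x,\Delta s)$ for $h=h_0+a+b$.
   - (d) Set $(x,s)\leftarrow(x,s)+\alpha(\Delta x,\Delta s)$ and $\mu\leftarrow\mu/(1+\chi)$.
3. Return $y$.

Real quantities are computed to within $\zeta=2^{-C_1w}$, for a large constant $C_1$. After step (d) we round $y$, $s''$ and $\mu$. We then recompute $s'=s''+Hy+c$ exactly, so that feasibility is never lost.

### 4.1 Search Direction

Define
$$
D=\operatorname{diag}(v/x),\quad J=\mu E^TD^2E,\quad W=H+J,\quad R=\mu DEW^{-1}E^TD .
$$
The matrix $J$ is diagonal, with $J_i=s'_i/y_i+s''_i/(1-y_i)$. Since $W\succeq J$, we have $0\preceq R\preceq I$. For $h\in\mathbb R^N$, set
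$$
\Delta y=\mu W^{-1}E^TDh,\quad\Delta x=E\Delta y,\quad P=Rh,\quad Q=h-P,\quad\Delta s=\mu DQ .
$$
Then $E^T\Delta s=H\Delta y$, so the direction preserves feasibility. Moreover,
$$
\Delta x/x=P/v,\qquad \Delta s/s=Q/v,\qquad P^TQ\ge0 .
$$
Newton's direction corresponds to $h_0=(\mathbf 1-r)/v$, and $\|h_0\|^2=\Psi(r)$.

### 4.2 Sketched Subproblem

A constant step along Newton's direction may leave the positive orthant. We therefore add a correction $z=(a,b)$ from
$$
\mathcal D=\{z\in\mathbb R^{2N}:z\ge0,\ \|z\|_1\le q\}.
$$
With $P,Q$ computed from $h=h_0+a+b$, define
$$
\Theta(z)=(8v+Q-b/2,\ 8v+P-a/2),\qquad Az=R(a+b)-a .
$$
Then

$$
\Theta(z)=\Theta(0)+\tfrac12(b,a)+(-Az,Az). \tag{5}
$$

Let $\gamma$ be a power of two of order $1/\log(2q)$. Put $\eta_\ell=2^\ell\gamma$ and $\rho_\ell=\gamma\eta_\ell/2$, and let $L$ be the least integer with $\eta_L\ge q/\gamma$. We take the constant in $\gamma$ small enough that $(3L+3)\gamma\le1/4$.

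For each $\ell<L$, draw an independent $m\times N$ matrix $\Phi_\ell$ with random entries $\pm1/\sqrt m$, where $m$ is a large constant times $qw^3$. Let $\Theta_\ell$ be (5) with $A$ replaced by $\Phi_\ell^T\Phi_\ell A$, and let $\Theta_*$ be (5) with $A$ replaced by $0$.

Let $\Pi$ be the projection onto $\mathcal D$. Define maps $S_\ell:\mathcal D\to\mathcal D$ as follows.

- $S_0(\theta)=\Pi(\theta-\frac\gamma2\Theta_*(\theta))$.
- To compute $S_{\ell+1}(\theta)$, start from $\theta_0=\theta$. For $j=0,\dots,7$, round $\theta_j$ down to $\hat\theta_j\in\rho_\ell\mathbb Z^{2N}$ and set
$$z_j=S_\ell(\hat\theta_j),\qquad\theta_{j+1}=\Pi\big(\theta_j-\tfrac{\eta_\ell}4\Theta_\ell(z_j)\big).$$
Return the average of the $z_j$ with weights proportional to $(7/8)^j$.

Rounding is always done into $\mathcal D$. The correction is $z=S_L(0)$. Once $Rh_0$ and the matrices $R\Phi_\ell^T$ are stored, computing $z$ takes no sweeps and $O(8^L)$ projections, a number polynomial in $q$.

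### 4.3 Residue Cache

It remains to solve systems in $W$. Let $\Omega=2^{C_2w}$, where the constant $C_2$ is much larger than $C_1$. An integer vector is **short** if its entries have magnitude at most $\Omega^4$.

A matrix of order $d'\le d$ is **admissible** if
$$
M=\Omega^2H_{d'}+\operatorname{diag}(m_1,\dots,m_{d'}),\qquad m_i\equiv1\!\!\pmod\Omega,\quad 2\le m_i\le\Omega^3/2,
$$
where $H_{d'}$ is the leading block of $H$. Thus $M\equiv I\pmod\Omega$, $M\succeq2I$, and the entries of $M$ are at most $\Omega^3$ in magnitude.

**Definition 1.** Let $M$ be admissible and $g\in\{0,1\}^{d'}$. Put $\Delta=\det M$, $\Gamma=g^T\operatorname{adj}(M)g$ and $B=\Omega^{10t}$. The pair $(M,g)$ is **cyclic** if $\gcd(\Delta,\Gamma)=1$. A **residue cache** for a cyclic pair consists of the $m_i$, $g$, $\Delta$, $\Gamma$, and integer vectors $G_0,\dots,G_q$ such that
$$
G_i\equiv B^ig\pmod{M\mathbb Z^{d'}},\qquad\|M^{-1}G_i\|_\infty\le2 .
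$$

The $G_i$ are short, and Hadamard's inequality gives $\Delta\le\Omega^{3d}$. Hence a cache occupies $O(dqw)$ bits. Its vectors act as checkpoints, spread evenly along the digit expansion of $M^{-1}g$.

The algorithm keeps $m_i\approx\Omega^2J_i$. Entry $i$ is **out of date** when $J_i$ differs by more than a factor of two from its value at the last refresh.

### 4.4 Initialization

Take $y=\frac12\mathbf 1$, let $\nabla=Hy+c$, and choose $\mu=\mu_0=2^{O(w)}$ with $\mu_0\ge\|\nabla\|$. Set $s'=2\mu_0\mathbf 1+\nabla_+$ and $s''=2\mu_0\mathbf 1+\nabla_-$, using the positive and negative parts of $\nabla$. Then $r\ge\mathbf 1$ and $\Psi(r)\le1/4$, so the iterate is centered.

The cache starts from the empty matrix, for which $\Delta=1$ and $\Gamma=0$. It grows by $q$ indices at a time.

## 5 Theoretical Analysis

We prove three results.

**Theorem 1 (linear systems).** Let $H$ be as in (3), with $H\succeq2^{-w}I$. Consider $q$ integer vectors $b$ with entries of magnitude at most $2^w$. A deterministic polynomial-time algorithm computes all the vectors $H^{-1}b$, and also $\log\det H$, to within $2^{-w}$. It uses $O(d^2w/t)$ bits and $O(t^2)$ sweeps.

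**Theorem 2 (quadratic programs).** With probability at least $1-2^{-w}$, RCIP returns a feasible point of (3) whose value is within $2^{-w}$ of the minimum. It uses polynomial time, $O(d^2w^5/t)$ bits and $O(t^2w+t^{3/2}w^6)$ sweeps.

**Theorem 3 (PU learning).** Let $n+p\le2^w$, $\tau\in(0,1)$ and $1\le t\le n$. Assume that $K\succeq0$, and that $\lambda$, $\pi$, $\tau$ and the kernel values are multiples of $2^{-w}$ of magnitude at most $2^w$. With probability at least $1-2^{-w}$, a $\tau$-optimal solution of (1) is found in polynomial time. The algorithm uses $\tilde O(n^2/t)$ bits, $np$ kernel evaluations to form $k_P$, and $\tilde O(t^2)$ sweeps over $K$.

We use two published facts.

- **Sieve bound** [21]. There is a constant $C$ with the following property. Given at most $k$ primes, where $k\ge1$, and one forbidden residue for each, some integer in $[0,Ck^3]$ avoids all the forbidden residues. This follows from Iwaniec's bound on Jacobsthal's function and the Chinese remainder theorem.
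- **Random projections** [22]. For fixed vectors $u,e$ and $\varepsilon\in(0,1)$, the probability that $|e^T(I-\Phi_\ell^T\Phi_\ell)u|>\varepsilon\|u\|\|e\|$ is at most $4\exp(-m\varepsilon^2/12)$. This is the polarized form of the bound for norms.

### 5.1 Analysis of the Cache

In this subsection $M$ is admissible, and $F$ is a stored matrix with $O(q)$ short columns, among which are $G_0,\dots,G_q$. Every procedure is deterministic, runs in polynomial time and uses $O(dqw)$ bits. This is enough room for $O(q)$ short vectors, $O(q)$ numbers of $O(dw)$ bits, and $O(q^2)$ numbers of $O(tw)$ bits.

Since $\Delta\equiv1\pmod\Omega$, rationals with denominator $\Delta$ can be reduced modulo powers of $\Omega$.

**Lemma 1.** Let $Z$ be an integer matrix with $O(q)$ columns, given modulo $\Omega^{30t}$. The base-$\Omega$ digits of $M^{-1}FZ\bmod\Omega^{30t}$ can be generated one after another in $O(t)$ sweeps.

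*Proof.* Let $Z_j$ be the digits of $Z$. Starting from $Y_0=0$, set
$$
X_j=(Y_j+FZ_j)\bmod\Omega,\qquad Y_{j+1}=(Y_j+FZ_j-MX_j)/\Omega .
$$
The division is exact because $M\equiv I$. Each step adds a matrix with $O(w)$-bit entries and divides by $\Omega$, so the entries of $Y_j$ keep $O(w)$ bits. By induction,
$$
M\sum_{j<l}X_j\Omega^j+\Omega^lY_l=F\sum_{j<l}Z_j\Omega^j .
$$
Hence the $X_j$ are the required digits. Each costs one sweep and can then be discarded. ∎

Taking $Z=I$ and accumulating $F^TX_j\Omega^j$ gives the **table** $F^TM^{-1}F\bmod\Omega^{30t}$. Let $u,b$ be integer combinations of the columns of $F$. If $u^TM^{-1}b$ is an integer of magnitude below $\Omega^{30t}/2$, it can be read from the table.

The table has only $O(t)$ digits per entry, whereas an exact entry may need order $d$ digits. The cache supplies the rest.

**Lemma 2.** Given a cache and the table, the following can be computed without sweeps for any columns $u,b$ of $F$:

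- (a) the integer $\operatorname{ind}(b)\in[0,\Delta)$ with $b\equiv\operatorname{ind}(b)\,g\pmod{M\mathbb Z^{d'}}$;
- (b) the exact value of $u^TM^{-1}b$.

*Proof.* Put $\phi_i=M^{-1}G_i$. The vector $\xi_i=B\phi_i-\phi_{i+1}$ is integral, with entries at most $4B$ in magnitude. Hence the integer $u^T\xi_i=u^TM^{-1}(BG_i-G_{i+1})$ can be read from the table. Telescoping gives
$$
u^T\phi_0=\sum_{i<q}B^{-i-1}u^T\xi_i+B^{-q}u^T\phi_q .
$$
The left side is a multiple of $1/\Delta$. The last term has magnitude at most $2d\,\Omega^{4-10d}<1/(2\Delta)$. Rounding therefore yields $u^T\phi_0$ exactly. The relation $u^T\phi_{i+1}=Bu^T\phi_i-u^T\xi_i$ then yields every $u^T\phi_i$.

(a) If $kg\in M\mathbb Z^{d'}$, then $k\Gamma/\Delta=g^TM^{-1}(kg)$ is an integer, so $\Delta$ divides $k$. Thus $g$ generates $\mathbb Z^{d'}/M\mathbb Z^{d'}$, a group of order $\Delta$, and $\operatorname{ind}(b)$ exists. Since $M\phi_0$ and $\phi_0-M^{-1}g$ are integral,
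$$
\Delta\,b^T\phi_0\equiv\operatorname{ind}(b)\,\Gamma\pmod\Delta .
$$
The left side is known and $\Gamma$ is invertible modulo $\Delta$, which determines $\operatorname{ind}(b)$.

(b) Write $\operatorname{ind}(b)=\sum_{i<q}k_iB^i$ with $0\le k_i<B$. The vector $M^{-1}(b-\sum_ik_iG_i)$ is integral, with entries at most $d\Omega^4+2qB$ in magnitude. Its inner product with $u$ can therefore be read from the table. Adding $\sum_ik_iu^T\phi_i$ gives $u^TM^{-1}b$. ∎

The next lemma recovers whole vectors, including the fractional parts of very large ones.

**Lemma 3.** Consider $O(q)$ rational vectors $\kappa$ with $O(dw)$-bit entries, each computable on demand without sweeps. Given a cache, $O(t)$ sweeps suffice to compute all the vectors $M^{-1}F\kappa$ modulo $\Omega^5\mathbb Z^{d'}$, with entrywise error at most $2\Omega^{-5}$.

*Proof.* Build the table and put $T=B\Omega^{10}$. For each $\kappa$ in turn, round $T\kappa$ to an integer vector $\hat\kappa$. Use Lemma 2(a) to compute the expansion
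$$
\Big(\sum_b\hat\kappa_b\operatorname{ind}(b)\Big)\bmod\Delta=\sum_{i<q}k_iB^i,\qquad0\le k_i<B,
$$
where $b$ ranges over the columns of $F$. Then $X=M^{-1}(F\hat\kappa-\sum_ik_iG_i)$ is integral, and
$$
\|X-TM^{-1}F\kappa\|_\infty\le\|F(\hat\kappa-T\kappa)\|_2+2qB\le\Omega B .
$$
Store only the coefficients of $F\hat\kappa-\sum_ik_iG_i$, reduced modulo $\Omega^{30t}$. Apply Lemma 1 to all these coefficient vectors together.

Because $X$ is integral, the digits produced are those of the ordinary remainder $X\bmod\Omega^{30t}$. Keep the ten digits in positions $10t+5,\dots,10t+14$. They give $X/T$ modulo $\Omega^5$ to within $\Omega^{-5}$, and $X/T$ is within $\Omega^{-9}$ of $M^{-1}F\kappa$. ∎

For short $b$ we have $\|M^{-1}b\|_\infty<\Omega^5/4$, so the reduction loses nothing. Thus **a cache solves $q$ systems in $O(t)$ sweeps**. We now show that it also produces its own successor.

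**Lemma 4.** Suppose a cache is given, and let $\mathcal I$ be either

- (i) a set of at most $q$ next indices, to be appended to $M$, or
- (ii) a set of at most $q$ existing indices, whose values $m_i$ are to be reset.

Given targets $J_i\in(0,\Omega/4]$ for $i\in\mathcal I$, $O(t)$ sweeps produce a cache for a new cyclic pair $(M',g')$. For $i\in\mathcal I$,
$$
0\le m_i/\Omega^2-J_i\le O\big((d\log\Omega)^3/\Omega\big).
$$

*Proof.* In case (i), read the new columns in one sweep, and let $U$ be their part in the old rows. In case (ii), let $U$ consist of the unit vectors indexed by $\mathcal I$. Build the table for $F=[U,g,G_0,\dots,G_q]$.

*Step 1: determinants.* Let $M'$ be any candidate obtained by processing some or all of $\mathcal I$. In case (i), extend $M$ and $F$ block-diagonally by an identity matrix. Then $M'=M+FCF^T$ for a known integer matrix $C$ of order $O(q)$, and
$$
\det M'=\Delta\det(I+CF^TM^{-1}F).
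$$
This integer has $O(dw)$ bits. Compute it modulo $O(dw)$ small primes that do not divide $\Delta$, one prime at a time, and combine the results. For each prime, Lemma 2(b) supplies the entries, and only their residues are stored.

The same method computes
$$
u^T\operatorname{adj}(M')g'=\det(M'+g'u^T)-\det M'
$$
when $u$ is $g'$ or a unit vector indexed by $\mathcal I$. No further sweep is needed.

*Step 2: keeping the pair cyclic.* Process the indices $i\in\mathcal I$ one at a time. As functions of $m_i$, the quantities $\Delta(m_i)$ and $\Gamma(m_i)$ are affine with integer coefficients. Their slopes $\Delta_-$ and $\Gamma_-$ are the corresponding quantities for the pair $(M_-,g_-)$ with index $i$ deleted.

Let $u$ be the off-diagonal part of column $i$. The Schur complement formula gives
$$
\varrho:=\Delta_-\Gamma(m_i)-\Gamma_-\Delta(m_i)=\big(g_i\Delta_--u^T\operatorname{adj}(M_-)g_-\big)^2,
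$$
which does not depend on $m_i$.

- In case (i), the slopes are coprime by induction. Since $\Delta_->0$, at least one choice of $g_i\in\{0,1\}$ makes $\varrho\ne0$, and we take it.
- In case (ii), $\Delta$ and $\Gamma$ are coprime at the old value of $m_i$. If $\varrho$ were zero, the old determinant would divide $\Delta_-$. This is impossible, since their ratio $\Delta_-/\Delta$ is a diagonal entry of the inverse of an admissible matrix and lies in $(0,1/2]$.

In both cases $\varrho\neq0$, and no prime divides all four coefficients of the two affine functions. Modulo any prime, they therefore vanish together for at most one residue of $m_i$.

A common prime factor of $\Delta(m_i)$ and $\Gamma(m_i)$ must divide $\varrho$. It must also be odd, because $\Delta(m_i)\equiv1\pmod\Omega$. There are $O(d\log\Omega)$ such primes.

Write $m_i=1+\Omega(\lceil\Omega J_i\rceil+j)$. Each of these primes forbids at most one residue of $j$. By the sieve bound, some nonnegative $j=O((d\log\Omega)^3)$ gives a cyclic pair. We find the first one by trial, using Step 1.

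*Step 3: new checkpoints.* Let $x'=M'^{-1}g'$. Step 1 gives $x'_{\mathcal I}$ exactly. The coordinates of $x'$ in the old rows are
$$
M^{-1}(g-Ux'_{\mathcal I})\ \text{ in case (i)},\qquad M^{-1}(g-U\Lambda x'_{\mathcal I})\ \text{ in case (ii)},
$$
where $\Lambda$ is the diagonal change. Both have the form $M^{-1}F\kappa$.

Apply Lemma 3 to $\kappa,B\kappa,\dots,B^q\kappa$ and reduce modulo 1. Together with $x'_{\mathcal I}$, this gives vectors $\tilde\phi_i$ with entries in $[0,1)$. Each lies within $2\Omega^{-5}$, entrywise, of some vector $\phi'_i$ for which $\phi'_i-B^ix'$ is integral.

The vector $G'_i=M'\phi'_i$ is integral and satisfies Definition 1. Finally,
$$
\|M'\tilde\phi_i-G'_i\|_\infty\le2d\,\Omega^{-2}<\tfrac12 ,
$$
so one more sweep, followed by rounding, recovers all the $G'_i$ exactly. ∎

The new cache is exact and does not refer to the old one. Consequently, errors do not accumulate, and the costs of successive updates add up rather than multiply.

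**Proof of Theorem 1.** Apply Lemma 4(i) at most $t$ times, with all targets equal to $2^{-7w}$. This takes $O(t^2)$ sweeps and gives $\|M/\Omega^2-H\|\le2^{1-7w}$. Since $H\succeq2^{-w}I$, the vector $\Omega^2M^{-1}b$ is within $2^{-w-1}$ of $H^{-1}b$. Likewise, $\log\Delta-2d\log\Omega$ is within $2^{-w-1}$ of $\log\det H$. Lemma 3 computes the vectors, and $\Delta$ is part of the cache. ∎

### 5.2 Analysis of the Iterations

Fix a centered iterate. Put $u=(R-\frac12I)h_0+Az$, so that
$$
P=h_0/2+a+u,\qquad Q=h_0/2+b-u .
$$
Expanding the products gives

$$
\Theta(z)^Tz=8v^T(a+b)+P^TQ+\|u\|^2-\tfrac14\|h_0\|^2. \tag{6}
$$

The quadratic part of (6) is $(a+b)^TR(I-R)(a+b)+\|Az\|^2$. Hence $\Theta(z)^T(z-z')-\gamma'\|Az\|^2$ is convex in $z$ whenever $\gamma'\le1$.

**Lemma 5.** For any constant $C$, if the constant in $m$ is large enough, then with probability at least $1-2^{-Cw}$ the correction satisfies
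$$
\Theta(z)^T(z-z')\le\tfrac14(q+\|Az\|^2)\qquad\text{for all }z'\in\mathcal D .
$$

*Proof.* We first control the sketches. Fix $\ell<L$ and omit this index from $\eta$, $\rho$ and $\Phi$. Note that $\gamma\le\eta<q/\gamma$ and $\rho\le q$.

The set $\mathcal D$ contains at most $(2N+1)^{q/\rho}$ grid points $\hat\theta$. The vectors $Y=AS_\ell(\hat\theta)$ depend only on the earlier sketches, so they are independent of $\Phi$. There are at most $(2N+1)^{3q/\rho}$ vectors $e\in\rho\mathbb Z^N$ with $\|e\|_1\le\rho\lceil2q/\rho\rceil$.

Apply the random projection bound with $\varepsilon^2=\gamma/(8\eta)$ to all pairs $(Y,e)$. The logarithm of the number of pairs is $O(qw/(\gamma\eta))$, while the exponent in the tail bound is $m\gamma/(96\eta)$. Since $1/\gamma=O(w)$ and $q/(\gamma\eta)\ge1$, the bound holds for all pairs and all levels with the stated probability.

Now let $e$ be any vector with $\|e\|_1\le2q$, and round it toward zero onto the grid. The remainder is a convex combination of vectors with at most $\lceil2q/\rho\rceil$ nonzero entries, each equal to $\pm\rho$. These vectors have norm at most $\sqrt{3q\rho}$. Therefore

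$$
|e^T(I-\Phi^T\Phi)Y|\le\varepsilon\|Y\|\big(\|e\|+\sqrt{3q\rho}\big)\le\frac{\|e\|^2}{8\eta}+\gamma(q+\|Y\|^2). \tag{7}
$$

We prove by induction that, for all $\theta,z'\in\mathcal D$ and $z=S_\ell(\theta)$,

$$
\Theta(z)^T(z-z')\le(3\ell+2)\gamma\,(q+\|Az\|^2)+\|z'-\theta\|^2/\eta_\ell. \tag{8}
$$

Recall that a projected step $\theta^+=\Pi(\theta-\nu\psi)$ satisfies

$$
2\nu\,\psi^T(\theta^+-z')\le\|\theta-z'\|^2-\|\theta^+-z'\|^2-\|\theta^+-\theta\|^2. \tag{9}
$$

All vectors and step sizes involved, and the inverse step sizes, are bounded by $2^{O(w)}$. For small enough $\zeta$, numerical errors thus add at most $\gamma q$ at each level.

For $\ell=0$, (5) gives
$$
(\Theta(z)-\Theta_*(\theta))^T(z-z')\le\tfrac14\|z-\theta\|^2+\big(\tfrac14+\tfrac1{2\gamma}\big)\|z-z'\|^2+\gamma\|Az\|^2 .
$$
Combining this with (9) for $\nu=\gamma/2$ proves (8).

For the inductive step, write $\Theta(z_j)^T(z_j-z')$ as
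$$
\Theta(z_j)^T(z_j-\theta_{j+1})+\Theta_\ell(z_j)^T(\theta_{j+1}-z')+(\Theta(z_j)-\Theta_\ell(z_j))^T(\theta_{j+1}-z').
$$
We bound the three terms separately.

- For the first, use (8) together with $\|\theta_{j+1}-\hat\theta_j\|^2\le2\|\theta_{j+1}-\theta_j\|^2+2\rho q$.
- For the second, use (9) with $\nu=\eta/4$.
- For the third, use (7), where $e$ is the difference of the two halves of $\theta_{j+1}-z'$. Here $\|e\|_1\le2q$ and $\|e\|^2\le2\|\theta_{j+1}-z'\|^2$.

The terms in $\|\theta_{j+1}-\theta_j\|^2$ cancel, leaving
$$
\Theta(z_j)^T(z_j-z')\le(3\ell+4)\gamma(q+\|Az_j\|^2)+\frac2\eta\Big(\|\theta_j-z'\|^2-\frac78\|\theta_{j+1}-z'\|^2\Big).
$$
With weights $(7/8)^j$ the last term telescopes, and these weights sum to more than 4. Convexity, together with the allowance $\gamma q$ for rounding, gives (8) at level $\ell+1$.

Finally, take $\ell=L$ and $\theta=0$. Since $\|z'\|^2/\eta_L\le\gamma q$ and $(3L+3)\gamma\le1/4$, the lemma follows. ∎

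**Lemma 6.** If the conclusion of Lemma 5 holds, the next iterate is positive and centered. Moreover, the vector $(\log J_i)_i$ moves by $O(\sqrt{Nq})$ in $\ell_1$ norm.

*Proof.* We have $\|h_0\|^2\le q$, and hence $\|Az\|^2\le2\|u\|^2+q/2$. Taking $z'=0$ and using (6),

$$
8v^T(a+b)+P^TQ+\tfrac12\|u\|^2\le\tfrac58q. \tag{10}
$$

All three terms are nonnegative, so $\|Az\|^2\le3q$ and $\|z\|_1\le q/2$. We may therefore choose $z'$ by adding $q/2$ to any one coordinate of $z$. This gives $\Theta(z)\ge-2$ entrywise, and so

$$
P-a/2\ge-16v,\qquad Q-b/2\ge-16v. \tag{11}
$$

In particular, the step keeps $x$ and $s$ positive.

Before $\mu$ is changed, the new products are $r^+=(v+\alpha P)(v+\alpha Q)$. From $(P+16v)(Q+16v)\ge0$ and $v(P+Q)\ge\mathbf 1-r$ we get
$$
r^+\ge r+\alpha(1-16\alpha)(\mathbf 1-r)-256\alpha^2r\ge\tfrac12\mathbf 1 .
$$
The last step uses $r\ge\frac12\mathbf 1$ and $272\alpha\le1$.

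Next, entrywise,
$$
PQ=h_0^2/4-u^2+a(Q-b/2)+b(P-a/2)\ge-u^2-16v(a+b).
$$
Together with (10), this gives
$$
\|PQ\|_1\le P^TQ+2\|u\|^2+32v^T(a+b)\le\tfrac52q .
$$
We also have
$$
r^+=(1-\alpha)r+\alpha\mathbf 1+\alpha v(a+b)+\alpha^2PQ .
$$
The function $(r-1)^2/r$ is convex, vanishes at 1 and is 3-Lipschitz on $[\frac12,\infty)$. Hence
$$
\Psi(r^+)\le\big(1-\alpha+\tfrac{15}{64}\alpha+\tfrac{15}2\alpha^2\big)q\le(1-\alpha/2)q .
$$

Changing $\mu$ multiplies $r^+$ by $1+\chi$. Since $\sqrt{\Psi(r)}=\|\sqrt r-1/\sqrt r\|$,
$$
\sqrt{\Psi((1+\chi)r^+)}\le\sqrt{(1+\chi)\Psi(r^+)}+\chi\sqrt{2N}\le(1-\alpha/20)\sqrt q .
$$
Both conditions in (4) thus hold with a margin of order at least $\chi$, which absorbs the rounding.

Finally, by (11), the $\ell_1$ changes of $\log x$ and $\log s$ are $O(\|P\|_1+\|Q\|_1)$. By (10), this is $O(\sqrt{Nq})$. The formula for $J_i$ transfers the bound to $\log J$. ∎

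**Proof of Theorem 2.** There are $O(w/\chi)=O(w\sqrt{N/q})=O(w\sqrt t)$ iterations. By Lemmas 5 and 6, all iterates are centered with probability at least $1-2^{-w}$. We assume this event, and abort any run that exceeds the resource bounds below.

*Precision.* Feasibility gives $(x-x^0)^T(s-s^0)\ge0$, where $(x^0,s^0)$ is the initial point. Since $x^0=\frac12\mathbf 1$, it follows that $\|s\|_1\le12N\mu_0$. We also have $x\le\mathbf 1$ and $xs\ge\mu/2$. Thus all entries of $x$, $s$ and $J$ lie between $2^{-O(w)}$ and $2^{O(w)}$, with constants that do not depend on $C_1$ or $C_2$. We can therefore fix $C_1$ first and $C_2$ afterwards.

*Cache maintenance.* Building the cache takes $O(t^2)$ sweeps. By Lemma 6, the total $\ell_1$ movement of $\log J$ is $O(Nw)$. Each refresh of an entry uses up at least $\log2$ of this movement, so there are $O(Nw)$ refreshes.

In each iteration, group the refreshes into sets of at most $q$. This gives $O(Nw/q+w\sqrt t)=O(tw)$ calls to Lemma 4(ii), and $O(t^2w)$ sweeps.

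*Linear systems.* The cached matrix $\tilde W=M/\Omega^2$ satisfies $W/3\preceq\tilde W\preceq3W$. Hence the iteration $X\leftarrow X+\frac13\tilde W^{-1}(b-WX)$ contracts the error by a factor $8/9$ in the $W$-norm. To apply $\tilde W^{-1}$, scale the residual by $\Omega^3$, round it to a short vector and use Lemma 3. After $O(w)$ steps we have the required accuracy.

Thus $q$ systems in $W$ cost $O(tw)$ sweeps. Each computed solution depends only on its own right-hand side, the iterate and the cache. This preserves the independence used in Lemma 5.

An iteration has $Lm+2=O(qw^4)$ right-hand sides. Over the whole run, they cost $O(t^{3/2}w^6)$ sweeps. The stored sketches take $O(dqw^5)$ bits, which dominates the memory. ∎

### 5.3 Application to PU Learning

**Proof of Theorem 3.** Let $y=(y',y'')\in[0,1]^{2n}$ and $\sigma=\frac{c_2}2(y'+y'')$. The equality in (1) becomes $\mathbf 1^Ty=2\pi n$. Define
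$$
\varphi(y)=\frac2{c_2}\Big(\tfrac12\sigma^TK\sigma-c_1k_P^T\sigma\Big)-\mathbf 1^Ty'+\mathbf 1^Ty'' .
$$
For every $\beta$,

$$
\nabla\varphi(y)-\beta\mathbf 1=(-f-\mathbf 1,\ -f+\mathbf 1). \tag{12}
$$

Let $\varphi^*$ be the minimum of $\varphi$ over the box under the equality constraint. Let $L_0=2^{O(w)}$ bound the Hessian norm, the gradient norm and the range of $\varphi$ on the box. Put $\varepsilon=\tau^2/(16L_0)$.

Apply Theorem 2, with accuracy $\varepsilon$, to
$$
\varphi(y)+\Lambda(\mathbf 1^Ty-2\pi n)^2,\qquad\Lambda=2^{O(w)} .
$$
After clearing denominators, this is an instance of (3) with word length $O(w)$. One sweep over its Hessian is one sweep over $K$.

The output has $\varphi\le\varphi^*+\varepsilon$, and it violates the equality by at most $\sqrt{(L_0+\varepsilon)/\Lambda}$. For large enough $\Lambda$, this is at most $\varepsilon/L_0$. Moving coordinates inside the box by that total amount gives a feasible $\bar y$ with $\varphi(\bar y)\le\varphi^*+2\varepsilon$.

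Let $\hat y$ be the exact projection of $\bar y-\nabla\varphi(\bar y)/L_0$ onto the feasible set. It is found by one sweep and a sort. The descent inequality gives $\frac{L_0}2\|\hat y-\bar y\|^2\le2\varepsilon$.

By optimality of the projection, there is a $\beta$ such that
$$
\nabla\varphi(\bar y)+L_0(\hat y-\bar y)-\beta\mathbf 1
$$
is nonnegative where $\hat y_i<1$ and nonpositive where $\hat y_i>0$. This vector differs from $\nabla\varphi(\hat y)-\beta\mathbf 1$ by at most $L_0\|\hat y-\bar y\|\le\tau/2$ in norm. By (12),
$$
\begin{aligned}
\hat y'_u<1&\Rightarrow f_u\le-1+\tau/2,&\qquad\hat y'_u>0&\Rightarrow f_u\ge-1-\tau/2,\\
\hat y''_u<1&\Rightarrow f_u\le1+\tau/2,&\hat y''_u>0&\Rightarrow f_u\ge1-\tau/2 .
\end{aligned}
$$
Since $\tau<1$, $\hat y''_u>0$ forces $\hat y'_u=1$. Consequently:

- $\sigma_u<c_2/2$ implies $\hat y'_u<1$;
- $\sigma_u>c_2/2$ implies $\hat y''_u>0$;
- $0<\sigma_u<c_2$ implies $\hat y'_u>0$ and $\hat y''_u<1$.

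Setting $\delta_u=2\min\{\sigma_u,c_2-\sigma_u\}$ gives a feasible point that satisfies (2). ∎

**Real-valued kernels.** For the Gaussian kernel, or any bounded kernel that can be evaluated to a given precision, round the values to $w$ bits and add $n2^{-w}$ to the diagonal of $K$. This preserves positive semidefiniteness and changes each $f_u$ by at most $(n+1)2^{-w}/\lambda$. Choose $w$ so that this is at most $\tau/4$, and run the algorithm with tolerance $\tau/2$.

**Linear programs.** Consider a feasible program $\min\{c^Ty:Cy=b,\ y\in[0,1]^d\}$ with at most $d$ equations and $w$-bit integer data. Apply Theorem 2 to $c^Ty+\Lambda\|Cy-b\|^2$ with a large enough $\Lambda=2^{O(w)}$. This gives a point of the box whose residual and excess cost are at most $2^{-w}$, using $\tilde O(d^2/t)$ bits and $\tilde O(t^2)$ passes over $C$.

## 6 Conclusions

Reducing the memory of kernel PU training by a factor $t$ costs at most $t^2$ evaluations of each Gram entry, up to factors polynomial in the word length. This holds for every positive semidefinite Gram matrix, with only polylogarithmic dependence on the regularization and the tolerance.

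As in [2], the output is $\tau$-optimal rather than the exact rational minimizer. The results are theoretical, and no experiments were run. We do not show that the exponent 2 is optimal, and reducing the arithmetic between sweeps remains open.
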